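# Learning threshold networks with a fully connected first layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of threshold networks from Gaussian examples when the first layer is fully connected and every hidden unit feeds a single unit above it. The wiring, weights and thresholds are unknown, and the width may be as large as the dimension. We show that if the first-layer weight vectors are linearly independent, then moments of order seven reveal every unit that contributes noticeably to the decision boundary, in time polynomial in the dimension and the condition number. This yields polynomial-time algorithms for intersections of linearly independent halfspaces, and for networks with one hidden layer of bounded condition number. For an orthonormal first layer we learn networks of any depth in polynomial time, with no margin or non-degeneracy assumption on the upper layers. We also show that this last problem becomes cryptographically hard under small departures from orthogonality.

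**Keywords:** threshold networks, intersections of halfspaces, method of moments, read-once formulas, modular decomposition

## 1 Introduction

A basic question in learning theory is which networks of threshold units can be learned from random examples in polynomial time. Some assumption on the inputs is needed, since under arbitrary distributions even read-once formulas are as hard as general ones [15]. We assume Gaussian inputs and ask for a running time that is polynomial in the width, the depth and the inverse error. Two lines of work are closest to this question.

The first concerns fully connected layers. Intersections of $k$ halfspaces in $\mathbb R^d$ can be learned in time $d^{O(\log k/\varepsilon^2)}$ [17], or in time polynomial in $d$ but not in $k$ [22]. The algorithm of [6] for deep ReLU networks is exponential in the size of the network. Tensor methods recover linearly independent weight vectors when the label is a *linear* combination of the hidden units [14]. With a nonlinear output, the moments contain interactions between all the units. Goel and Panigrahy [9] suppress these interactions by assuming high thresholds, so that units rarely fire.

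The second concerns *nonoverlapping* networks, in which every input coordinate feeds a single unit. These can be learned with membership queries [12]. From random examples, there are algorithms for some classes with binary weights [11], for majority formulas of logarithmic depth [10], and for read-once AND/OR formulas [20]. Malach and Shalev-Shwartz [19] learn circuits on a known binary tree under a correlation assumption. All these methods require the receptive fields to be disjoint sets of coordinates.

**Our contribution.** We allow every first-layer unit to read the whole input. In Section 3 we recover the first layer beneath an arbitrary monotone function, and deduce algorithms for networks with one hidden layer. In Section 4 we learn the upper layers, at any depth, when the first layer is orthonormal. Theorem 2.1 collects these results. To our knowledge, no polynomial-time algorithm was known in any of its three cases. In Section 5 we show that for deep networks, orthogonality cannot be replaced by linear independence.

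The polynomials in our bounds have large degree. For deep networks the degree is an absolute constant, which our proof does not make explicit.

## 2 Problem setup

Let $x\sim\mathcal N(0,I_d)$. The first layer consists of bits
$$z_i=\mathbf 1[\langle a_i,x\rangle\ge\theta_i],\qquad i=1,\dots,k,$$
where the $a_i$ are linearly independent unit vectors. Let $\sigma^2$ and $\kappa$ be the least eigenvalue and the condition number of their Gram matrix.

A *tree network* is a function $f=g(z)$, where $g$ is computed by a rooted tree whose leaves are the bits $z_i$, each used once. Every internal vertex, or *gate*, applies an arbitrary linear threshold function to at least two children.

Negations can be pushed to the leaves and absorbed in $(a_i,\theta_i)$. We therefore assume that all gate weights are nonnegative, so $g$ is monotone. We also assume $k=d$, by adding ignored units along an orthonormal basis of the complement of the span of the $a_i$.

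The learner receives independent examples $(x,f(x))$ and bounds on $\sigma$ and $\kappa$. With probability $2/3$ it must output an efficiently computable hypothesis with error at most $\varepsilon$.

**Theorem 2.1.** *Tree networks can be learned*

1. *in time $\mathrm{poly}(d,1/\sigma,1/\varepsilon)$ if $g$ is a conjunction;*
2. *in time $(d/\varepsilon)^{O(\kappa)}$ if $g$ is a single threshold gate;*
3. *in time $\mathrm{poly}(d,1/\varepsilon)$, for every tree and all gate weights, if the $a_i$ are orthonormal.*

Part 2 covers, for example, $d/2$ random unit vectors, for which $\kappa=O(1)$ with high probability. In parts 1 and 2 the hypothesis has the same form as the target. In part 3 it is a tree of lookup tables applied to halfspaces.

We write $D_ig=g|_{z_i=1}-g|_{z_i=0}\in\{0,1\}$ and call $z_i$ *pivotal* when $D_ig=1$.

## 3 Recovering the first layer

In this section $g$ is any monotone Boolean function. Let $\varphi$ be the standard normal density and $H_i=\{\langle a_i,x\rangle=\theta_i\}$. Define a nonnegative measure $\nu_i$ on $H_i$ by
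$$\int\psi\,d\nu_i=\varphi(\theta_i)\,\mathbb E[\psi\,D_ig\mid x\in H_i].$$
Its mass $J_i$ is the Gaussian area of the part of the decision boundary that lies in $H_i$.

**Theorem 3.1.** *Let $N\ge\max\{2,d,1/\sigma,|\theta_1|,\dots,|\theta_d|\}$, and call a unit exposed if $J_i\ge1/N$. In time $\mathrm{poly}(N)$, with probability $1-1/N$, one can output a list of halfspaces with the following properties. Up to complementation and error $1/N$, they coincide with distinct members of $z_0\equiv1,z_1,\dots,z_d$. Every exposed unit is among these members.*

Within this section, $\lesssim$ and $O(\cdot)$ hide fixed powers of $N$.

### 3.1 A linear criterion

Put $\tilde x=(x,1)$, $\tilde a_i=(a_i,-\theta_i)$ and $\tilde a_0=(0,1)$. The basis $\tilde a_0,\dots,\tilde a_d$ has a dual basis $c_0,\dots,c_d$ with $\|c_j\|\lesssim1$. For $j\ge1$ we have $c_j=(b_j,0)$.

Let $B$ be a square matrix of order $d+1$ whose last column is zero. Define an affine vector field $V$ by $(V(x),0)=B^\top\tilde x$. Gaussian integration by parts gives
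$$L(B)[\psi]:=\mathbb E\big[f\cdot(\langle x,\psi V\rangle-\operatorname{div}(\psi V))\big]=\sum_i\int\psi\,\langle B\tilde a_i,\tilde x\rangle\,d\nu_i.\tag{1}$$
We regard $L(B)$ as a functional on polynomials $\psi$ of degree at most five, with the Gaussian $L^2$ norm. The linear map $L$ is determined by moments of order at most seven. Matrices carry the Frobenius norm.

Lasserre and Putinar [18] also derive linear equations for a boundary from moments and Stokes' formula. There the order of the moments grows with the degree of the boundary. The next lemma shows that a fixed order suffices here.

**Lemma 3.2.** *The matrices $P_j=\tilde a_jc_j^\top$, $j\ge1$, satisfy $L(P_j)=0$. If unit $i$ is exposed and $\|B\|\le1$, then*
$$\operatorname{dist}(B\tilde a_i,\mathbb R\tilde a_i)^2\lesssim\|L(B)\|.$$

*Proof.* The first claim follows from (1), since $\langle\tilde a_j,\tilde x\rangle$ vanishes on $H_j$.

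For the second, let $y=\langle b_i,x\rangle/\|b_i\|$. Moving in direction $b_i$ changes no bit except $z_i$. Moreover $z_i=\mathbf 1[y\ge t]$, where $t$ is an affine function of $x$ that is constant in this direction. With $\mathrm{He}_j$ denoting the Hermite polynomials, define the quartic
$$q=\tfrac12\big(\mathrm{He}_4(y)-2t\,\mathrm{He}_3(y)+(1+t^2)\mathrm{He}_2(y)\big).$$
It satisfies $q\,\varphi(y)=\tfrac12\partial_y^2\big((y-t)^2\varphi(y)\big)$. Hence $q=1$ on $H_i$. Two integrations by parts show that $q$ is orthogonal to every function of $y$ that is affine on each side of $t$.

Let $v=\langle B\tilde a_i-\lambda\tilde a_i,\tilde x\rangle$ with $\lambda=\langle B\tilde a_i,c_i\rangle$. Then $v$ is constant in direction $b_i$. Take $\psi=qv$ in (1). For $j\ne i$ the hyperplane $H_j$ is parallel to $b_i$, so integrating over $y$ first makes the $j$-th term vanish. Thus
$$\int v^2\,d\nu_i=L(B)[qv]\lesssim\|L(B)\|.$$

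Write $v=\lambda'\langle\tilde a_i,\tilde x\rangle+\beta_0+\langle\beta,x\rangle$ with $\beta\perp a_i$, and put $s^2=\beta_0^2+\|\beta\|^2$. The distance in the lemma is at most $s$. Given $x\in H_i$, the variable $v$ is normal with second moment $s^2$. It therefore satisfies $|v|\le cJ_is$ with probability at most $J_i/2$, for an absolute $c>0$. Since $\nu_i$ is dominated by this conditional law, $\int v^2d\nu_i\ge c^2J_i^3s^2/2$. ∎

### 3.2 The recovery algorithm

The exposed units are thus approximate common eigenvectors of the matrices in the approximate kernel of $L$. Those matrices are not symmetric, so we pass to a symmetric eigenvalue problem. Let $\eta=N^{-C}$ for a large constant $C$.

1. Estimate $L$ within $\eta^{16}$ in operator norm. Let $B_1,B_2,\dots$ be the right singular vectors of the estimate with singular value at most $\eta^8$.
2. On symmetric matrices define $K(X)=(B_sX-XB_s^\top)_s$. Let $\mathcal X$ be the span of its right singular vectors with singular value at most $\eta^2$.
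3. Maximize $\det R$ within a factor of two, over all $R=P+\eta I$ with $P\succeq0$, $\operatorname{tr}P\le1$ and $\|K(P)\|\le\eta^2$. This is a convex program.
4. Draw a standard Gaussian $X\in\mathcal X$. For each vector in an eigenbasis of $Y=R^{-1/2}XR^{-1/2}$, multiply by $R^{1/2}$ and normalize to obtain a unit vector $w$.
5. Keep the vectors with $\|K(ww^\top)\|\le\eta^{1/4}$. Remove duplicates, up to sign and distance $\eta^{1/8}$, and output the halfspaces $\langle w,\tilde x\rangle\ge0$.

*Proof of Theorem 3.1.* We proceed in three steps.

**Step 1: the map $K$.** Fix an exposed unit $i$ and let $E=\tilde a_i\tilde a_i^\top/\|\tilde a_i\|^2$. Lemma 3.2 gives $\|K(E)\|\lesssim\eta^4$. Hence $E$ is a feasible choice of $P$, and $\operatorname{dist}(E,\mathcal X)\lesssim\eta^2$.

Each $P_j$ is within $O(\eta^8)$ of the span of the $B_s$. For $l\neq j$ we have $c_j^\top(P_jZ-ZP_j^\top)c_l=c_j^\top Zc_l$. So every symmetric $Z$ satisfies
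$$|c_j^\top Zc_l|\lesssim\|K(Z)\|+\eta^8\|Z\|\qquad(j\ne l).\tag{2}$$

**Step 2: exposed units are found.** Compare $P$ with the feasible matrix $((d+1)P+E)/(d+2)$. The matrix determinant lemma gives $\tilde a_i^\top R^{-1}\tilde a_i\lesssim1$. By Cauchy–Schwarz, $r=c_i^\top Rc_i$ satisfies $1\lesssim r\lesssim1$.

With high probability $\|X\|\lesssim1$. Then (2) gives
$$Rc_i=r\tilde a_i+O(\eta),\qquad Xc_i=(c_i^\top Xc_i)\tilde a_i+O(\eta^2).$$
For the unit vector $v=R^{1/2}c_i/\sqrt r$, it follows that $R^{-1/2}\tilde a_i=v/\sqrt r+O(\sqrt\eta)$. It also follows that $Yv$ is within $O(\sqrt\eta)$ of a multiple of $v$.

Let $t$ be the standard normal coordinate of $X$ along the projection of $E$ on $\mathcal X$. Then
$$Y=Y^\circ+\frac{t\,vv^\top}{r\|\tilde a_i\|^2}+O(\sqrt\eta),$$
with $Y^\circ$ independent of $t$. With probability $1-N^{-3}$, the number $v^\top Yv$ is therefore at distance $\gtrsim1$ from the spectrum of the compression of $Y$ to $v^\perp$. By the Davis–Kahan theorem, $Y$ has a simple eigenvalue with eigenvector $\pm v+O(\sqrt\eta)$. The corresponding $w$ equals $\pm\tilde a_i/\|\tilde a_i\|+O(\sqrt\eta)$ and passes the final test.

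**Step 3: nothing else is output.** If $w$ passes the test, (2) gives $|\langle c_j,w\rangle\langle c_l,w\rangle|\lesssim\eta^{1/4}$ for $j\ne l$. Thus $w=\pm\tilde a_j/\|\tilde a_j\|+O(\eta^{1/4})$ for some $j$. Vectors with different $j$ are at distance $\gtrsim1$, so exactly the duplicates are removed. For large $C$, Gaussian anticoncentration shows that the output halfspace is within $1/N$ of $z_j$ or its complement. ∎

### 3.3 Networks with one hidden layer

In proving Theorem 2.1 we may assume $|\theta_i|\le N$. Replacing the other units by constants changes $f$ with probability at most $de^{-N^2/2}$, which a sample of size $\mathrm{poly}(N)$ does not detect for large $N$.

We use two published inequalities.

* **Isoperimetry** [1]. For a convex set $\Omega$ and any polyhedral set $A$, the smaller of $\Pr[\Omega\cap A]$ and $\Pr[\Omega\setminus A]$ is at most $\sqrt{\pi/2}$ times the Gaussian area of $\partial A$ in the interior of $\Omega$.
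* **Reverse hypercontractivity** [2]. If two jointly Gaussian vectors have canonical correlations at most $\rho$, then events $A,A'$ determined by the first and second vector satisfy $\Pr[A\cap A']\ge(\Pr A\Pr A')^{1/(1-\rho)}$.

*Proof of Theorem 2.1, parts 1 and 2.* The exposed hyperplanes cut $\mathbb R^d$ into convex cells. Applying isoperimetry in each cell gives a function $h$ of the exposed bits with $\Pr[f\ne h]\le2d/N$. If $g$ is a conjunction, we can take $h$ to be either zero or the conjunction of its exposed bits.

Now let $f=\mathbf 1[S+T\ge\theta]$, where $S$ and $T$ are the weighted sums of the exposed and the remaining bits. Two unit-variance linear forms in disjoint sets of the $\langle a_i,x\rangle$ have a difference of variance at least $2/\kappa$. So $\rho\le1-1/\kappa$.

Let $t_-\le t_+$ be the $\delta$ and $1-\delta$ quantiles of $T$, and let $A=\{S+t_-<\theta\le S+t_+\}$. On $A$ we have $f\neq h$ if $h=1$ and $T\le t_-$, and also if $h=0$ and $T\ge t_+$. Hence $(\delta\Pr[A]/2)^\kappa\le2d/N$. For $N\ge2d(2/\delta^2)^\kappa$, the function $f$ is within $3\delta$ of $\mathbf 1[S+t_-\ge\theta]$.

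Draw $m=\mathrm{poly}(d/\varepsilon)$ new examples, enough for the VC bound for halfspaces on $d+1$ bits. Take $\delta=1/(100m)$ and $N\ge100dm$. With probability $0.9$ the examples are consistent with a conjunction, respectively a threshold function, of the listed halfspaces and their complements. Find one by elimination, respectively by linear programming. ∎

## 4 Learning the upper layers

When the $a_i$ are orthonormal, the bits are independent. We now view $f$ as a function of $n$ independent bits with means $p_u$, and put
$$\hat f(I)=\mathbb E\Big[f\prod_{u\in I}(z_u-p_u)\Big].$$
The *influence* of $u$ is $\hat f(u)=p_u(1-p_u)\mathbb ED_uf$. For monotone $f$ we have $|\hat f(I)|\le\hat f(u)$ whenever $u\in I$. Resampling a set of bits, or fixing it to suitable values, changes $f$ with probability at most twice its total influence.

**Theorem 4.1.** *There is $\tau=(\varepsilon/n)^{O(1)}$ such that every tree of threshold gates on independent bits can be learned in time $\mathrm{poly}(n/\varepsilon)$, even if some bits are complemented and some bits of influence at most $\tau$ are withheld.*

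This implies part 3 of Theorem 2.1. The influence of $z_i$ is at most $2J_i$. Apply Theorem 3.1 with $N\geq2/\tau$, and with $N$ so large that the listed halfspaces make no error on the sample used by Theorem 4.1.

### 4.1 A rank-one criterion for joining bits

The *clan* of a vertex is the set of leaves below it. If a clan $C$ has output $h$, then $f=F_0+hF_1$, where $F_0,F_1$ are Boolean functions of the other bits. We call $\pi=\mathbb EF_1$ the *pivot probability* of the vertex. For nonempty $I\subseteq C$ and for $J$ disjoint from $C$,
$$\hat f(I\cup J)=\hat h(I)\,\hat F_1(J).$$
So the block of coefficients between a clan and its complement has rank at most one. With $m(I)=\hat f(I)/\prod_{u\in I}\hat f(u)$, this reads
$$m(I\cup J)=m(I)\,m(\{u\}\cup J)\qquad\text{for every }u\in C.\tag{3}$$

Jaffe et al. [13] recognize clans of latent trees by rank-one blocks and join them from the leaves up. Schapire [20] uses statistics of up to three bits for AND/OR formulas. In our setting a set that passes the test need not be a clan, and we aim only for a useful ordering of the bits.

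Estimate each $|\hat f(u)|$ within $\tau/2$. Let $U$ be the set of *visible* bits, whose estimate is at least $\tau$. The *trace* of a vertex is the intersection of its clan with $U$. For distinct visible bits, estimate two quantities within $\tau^2$:

* for a pair, the value $m(uv)$;
* for a triple, the median of $|m(uvw)-m(uv)m(uw)|$ over the three choices of $u$.

Complementing bits does not affect these values. Link estimates of the same kind that differ by at most $2\tau^2$. *Colour* each pair by its connected component. *Mark* a triple if its estimate is not connected to $0$ by such links. Then equal values receive equal labels, and triples of value zero are unmarked. Values of one colour differ by at most $4n^3\tau^2$, and unmarked triples have value at most $4n^3\tau^2$.

A nonempty set $M\subseteq U$ is a *module* if it satisfies two conditions.

* No marked triple has exactly two elements in $M$.
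* If a pair or triple has exactly one element in $M$, replacing it by another element of $M$ preserves the label.

For triples this is the notion of [3]. By (3), every nonempty trace is a module. Two sets *overlap* if they intersect and neither contains the other. The auxiliary Lemmas 4.2, 4.4 and 4.6 are proved in the appendices.

**Lemma 4.2.** *If modules $A,B$ overlap, every nonempty union of the parts $A\setminus B$, $A\cap B$, $B\setminus A$ is a module. All pairs that meet two of these parts have the same colour.*

A module is *strong* if it overlaps no module. The strong modules form a tree $\mathcal T$ under inclusion. We use the decomposition theorem for families with the closure property of Lemma 4.2 [5]. It states that every other module is a union of children of a *complete* node. This is a node with at least three children, for which every union of children is a module. By Lemma 4.2, all pairs in different children of a complete node have one colour.

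**The joining algorithm.** Start with singleton blocks. Repeatedly choose an inclusion-minimal module that is a union of at least two blocks, and concatenate those blocks.

To find such a module, start from each pair of blocks and add forced elements until a module that is a union of blocks results. Every violation forces a specific addition. For example, if $u,v\in M$ and exactly one of $uab,vab$ is marked, then any module containing $M$ contains $a$ or $b$, and hence both.

While a strong module is a union of several blocks, the chosen module can neither overlap it nor strictly contain it. Thus every node of $\mathcal T$ is an interval in the final ordering.

### 4.2 Analysis of the ordering

An assignment $z_A$ defines a *row* $f(z_A,\cdot)$, which is a function of the remaining bits $y$. For independent $z_A,z'_A$ put
$$\Delta(A)=\mathbb E\min\Big\{\Pr_y[f(z_A,y)>f(z'_A,y)],\ \Pr_y[f(z_A,y)<f(z'_A,y)]\Big\}.$$
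This measures how far the rows are from being pointwise comparable. It changes by at most $2\Pr[f\ne f']$ when $f$ is replaced by $f'$. It vanishes in two cases.

* **(O1)** $A$ is a union of sibling clans. The row is then monotone in their weighted sum.
* **(O2)** $A$ is a clan with a union of sibling clans removed. Fixing $z_A$ makes the output of the clan a monotone Boolean function of the removed sum, and any two such functions are comparable.

A *run* is a union of consecutive children of a node of $\mathcal T$. A *segment* is a set $M\setminus M_0$, where $M_0$ is a descendant of $M$. Call a run or segment *good* if its value of $\Delta$ is at most $\delta$.

**Proposition 4.3.** *There is an absolute constant $C$ such that, for $\delta\le1/2$ and $\tau=(\delta/n)^C$, every run is good and every segment is a disjoint union of at most three good segments.*

Suppose that no $C$ works. We obtain a sequence of counterexamples, the $j$-th having $\tau=N^{-j}$, where now $N=n/\delta$. Along this sequence, call a quantity

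* *negligible*, written $\approx0$, if for every $c$ its absolute value is eventually at most $N^{-c}$;
* *noticeable* if for some $c$ it is eventually at least $N^{-c}$;
* *moderate* if for some $c$ its absolute value is eventually at most $N^c$.

After passing to a subsequence, a nonnegative quantity is negligible or noticeable. We pass to subsequences without comment. A negligible bound proved for an arbitrary choice of a bit or gate holds uniformly, because we may choose the worst one. For Boolean functions, $\approx$ means disagreement with negligible probability. Invisible bits have negligible total influence.

The main ingredient says that a gate which looks like a product to third order is nearly a product.

**Lemma 4.4.** *Let $g=\mathbf 1[S+T\ge\theta]$, where $S,T$ are sums with nonnegative weights over disjoint sets $X,Y$ of independent bits, at most $N$ in total. Assume that each set contains a bit of noticeable influence. Suppose that for a moderate $\lambda\ge0$,*
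$$\hat g(I\cup J)\approx\lambda\hat g(I)\hat g(J)\tag{4}$$
*for all nonempty $I\subseteq X$ and $J\subseteq Y$ with $|I|+|J|\le3$. Then $g\approx\mathbf 1[S\ge s]\,\mathbf 1[T\ge t]$ for some $s,t$.*

For a complete node $D$, let $\mu$ be the value of a pair in two different children. When treating $D$ we may assume $\mu\ge0$. Indeed, complementing all bits and the output reverses the sign of $\mu$ and preserves the modules and $\Delta$.

**Lemma 4.5.** *Let $g$ be a gate with noticeable pivot probability $\pi$. Split its children into sets $X,Y$ whose combined traces are each a union, possibly empty, of children of $D$. Then the conclusion of Lemma 4.4 holds for $g$.*

*Proof.* If one side has negligible influence on $g$, fix it and we are done. Otherwise put $\lambda=\pi\mu$.

Represent each child with a nonempty trace by one visible leaf. The chain rule gives $m(I)=\hat g(I)/(\pi^{|I|-1}\prod_{c\in I}\hat g(c))$. Pairs that meet both sides have one colour, triples that meet both sides are unmarked, and $|m(uv)|\le2/\tau$. Hence $|m(I\cup J)-\mu\,m(I)m(J)|\le12n^3\tau$. This gives (4) for these children.

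For a child $c$ with empty trace, the Efron–Stein inequality bounds $\pi\hat g(c)$ by the total influence of its leaves, which is negligible. So each side has a represented child of noticeable influence, and (4) for that pair shows that $\lambda$ is moderate. Both sides of (4) are therefore negligible whenever a child with empty trace occurs. Apply Lemma 4.4. ∎

*Proof of Proposition 4.3.* For a node $M$, let $\mathrm{gate}(M)$ be the lowest gate whose clan contains $M$. Since $M$ overlaps no trace, it is a union of traces of children of that gate.

Let $Z$ be any union of children of a node $D$. The first two steps show that $\Delta(Z)\approx0$.

**Step 1: clans cut by $Z$.** Let a child of $\mathrm{gate}(D)$ have a trace $C$ that meets both $Z$ and $D\setminus Z$. Then $C$ is not strong, $D$ is complete, and $C$ is a union of its children. Write $f=F_0+hF_1$ for this clan. We claim that one of the following holds.

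* (a) One of $C\cap Z$ and $C\setminus Z$ has negligible influence.
* (b) $h\approx e_Ce'_C$, for Boolean functions $e_C$ of the bits in $C\cap Z$ and $e'_C$ of the other bits of the clan. Moreover, $D\setminus C$ has negligible influence on $F_0$.

Assume (a) fails. Then $\pi=\mathbb EF_1$ and $\mathbb Eh$ are noticeable.

For each child $M\subseteq C$ of $D$ we have $h\approx e_Mr_M$, where $e_M$ depends only on $z_M$ and $r_M$ does not depend on it. If $M$ has negligible influence, take $e_M=1$. Otherwise every gate on the path from $\mathrm{gate}(M)$ to the top of the clan has noticeable pivot probability. Apply Lemma 4.5 to each of them. At the first gate, let $X$ consist of the children that form $M$. At the others, let it consist of the child on the path. Composing the resulting conjunctions, and fixing the invisible bits, gives the factorization.

Let $e_C$ be the product of the $e_M$ with $M\subseteq Z$. Up to negligible error, $h=0$ when $e_C=0$. Two independent assignments with $e_C=1$ give the same value of $h$, again up to negligible error, as is seen by exchanging one $M$ at a time. Fixing one such assignment defines $e'_C$.

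Choose $u\in C\cap Z$ and $v\in C\setminus Z$ of noticeable influence. The product form gives $\hat h(uv)\,\mathbb Eh\approx\hat h(u)\hat h(v)$, and so $\mu\pi\,\mathbb Eh\approx1$. For $w\in D\setminus C$ we obtain
$$\hat F_0(w)=\hat f(w)\big(1-m(uw)\,\pi\,\mathbb Eh\big)\approx0,$$
which proves (b).

**Step 2: comparing rows.** Move each trace of type (a) wholly into or out of $Z$, whichever changes $\Delta(Z)$ negligibly. Let $z,z'$ be independent assignments to $Z$. The following statements hold up to negligible expected error.

Suppose $e_C(z)=0$ for some $C$ of type (b). By (b), replacing $z$ by $z'$ outside $C$ does not change its row. The resulting assignment differs from $z'$ only on $C\cap Z$, where $f$ is monotone in the single bit $e_C$. So the two rows are comparable. The case $e_C(z')=0$ is symmetric.

Otherwise $e_C(z)=e_C(z')=1$ for every such $C$. Replacing $z$ by $z'$ on these traces does not change its row. The resulting assignment differs from $z'$ only on whole sibling traces, and (O1) applies. Hence $\Delta(Z)\approx0$.

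**Step 3: segments.** Given $M_0\subsetneq M$, let $P$ be the lowest node strictly above $M_0$ with $\mathrm{gate}(P)=\mathrm{gate}(M)$. Let $B$ be its child containing $M_0$. Then
$$M\setminus M_0=(M\setminus P)\cup(P\setminus B)\cup(B\setminus M_0).$$
The first part is covered by (O1) and the second by Step 2.

If $B\ne M_0$, then $\mathrm{gate}(B)\ne\mathrm{gate}(P)$, so the trace $C$ of $\mathrm{gate}(B)$ satisfies $B\subseteq C\subsetneq P$. If $C=B$, apply (O2). Otherwise $P$ is complete. Either $B$ has negligible influence, or Lemma 4.5 replaces $\mathrm{gate}(B)$ by a conjunction of two gates, one of which has trace $B$. In the latter case apply (O2) to the modified network.

All the required values of $\Delta$ are negligible, and hence eventually smaller than $\delta\ge1/N$. This contradicts the choice of the sequence. ∎

### 4.3 From the ordering to a hypothesis

Learning one layer after another could multiply the error at each layer. We avoid this by balancing, as in formula depth reduction [21].

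**Lemma 4.6.** *Every run or segment $A$ with $|A|\ge2$ is a disjoint union of at most 22 good sets, each of size at most $|A|/2$.*

*Proof of Theorem 4.1.* Put $\beta=\varepsilon/(100n^4)$ and $\delta=\beta^6$. If $U$ is empty, output the majority label. Otherwise let $\mathcal F$ consist of all unions of at most two intervals in the ordering. It contains every run and segment. For each $A\in\mathcal F$, in order of size, we construct an estimate $h_A$ of $\phi_A=\mathbb E[f\mid z_A]$ with at most $2/\beta$ values.

For a singleton, estimate $\phi_A$ directly within $\beta$ in $L^1$. For larger $A$, every partition into between 2 and 22 members $A_i$ of $\mathcal F$ gives a candidate. The candidate is a rounded table that is within $\beta$ of $\mathbb E[f\mid h_{A_1},h_{A_2},\dots]$ in $L^1$.

Choose among the candidates by the minimum distance rule [8]. That is, minimize the estimated maximum of $|\mathbb E[(h-f)\operatorname{sign}(h'-h'')]|$ over pairs of candidates $h',h''$. By the triangle inequality, the error $\mathcal E(A)=\mathbb E|h_A-\phi_A|$ is at most three times that of the best candidate, plus $\beta$. All estimates use fresh samples of polynomial size.

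Consider the partition of Lemma 4.6. Resample $z_{A_i}$ conditionally on $h_{A_i}$. The distance between two rows equals the difference of their means plus twice the minimum in the definition of $\Delta$. A level set of $h_{A_i}$ of mass $p$ contributes at most $\min(p,\delta/p)\le\sqrt\delta$ to the expected minimum. So the resampling changes $f$ with probability at most $2\mathcal E(A_i)+4\beta^2$.

Resampling the parts in turn shows that this candidate has error at most $2\sum_i\mathcal E(A_i)+2\beta$. Therefore
$$\mathcal E(A)\le6\sum_i\mathcal E(A_i)+7\beta.$$
Since $\sum_i|A_i|^4\le|A|^4/8$, induction gives $\mathcal E(A)\le2|A|^4\beta$ for all runs and segments. Finally $\mathbb E|f-\phi_U|\le4n\tau$. Hence $\mathbf 1[h_U\ge1/2]$ has error at most $4n^4\beta+8n\tau\le\varepsilon$. ∎

## 5 The role of orthogonality

Theorem 3.1 needs only linear independence, but learning deep networks needs more. Kharitonov [16] showed that formulas of polynomial size cannot be learned in polynomial time under the uniform distribution if factoring Blum integers is hard.

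**Proposition 5.1.** *Fix $\gamma\in(0,1)$. If tree networks with $\sigma^2\ge1/2$ and $|\langle a_i,a_j\rangle|\le d^{\gamma-1}$ for $i\neq j$ can be learned in polynomial time, then formulas of polynomial size can be predicted under the uniform distribution, with error $0.05$, in polynomial time.*

The proof combines the duplication of variables in [15] with the masking of inputs near a boundary, as in [7].

*Proof.* Let $\Phi$ have $s$ variables and at most $s$ leaves. Use coordinates $\xi_1,\dots,\xi_s$ and $3s$ groups of $M$ units, so that $d=s+3sM$. Put $\alpha=d^{\gamma-1}$. A unit in a group for variable $i$ is $\mathbf 1[\sqrt\alpha\,\xi_i+\sqrt{1-\alpha}\,\zeta\ge0]$, with its own coordinate $\zeta$. Choose $M=s^{O(1/\gamma)}$ so that $\alpha M\ge s^3$. For large $s$, the Gram matrix meets both conditions.

By Hoeffding's inequality, a threshold gate on one group decides whether $\xi_i\ge c$, for a given $|c|\le1$, with error $e^{-\Omega(s)}$ unless $|\xi_i-c|<1/(400s)$. Use one group per leaf of $\Phi$ to test $\xi_i\ge0$. Use two fixed groups per variable to test $|\xi_i|\ge1/(100s)$, and let $G$ be the conjunction of these last tests. The network is the conjunction of $G$ with $\Phi$ applied to the leaf tests.

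Except with exponentially small probability, the network equals $G(x)\,\Phi(\operatorname{sign}\xi)$. The function $G$ does not depend on $\Phi$ and equals one with probability at least $0.98$. Given a uniform example of $\Phi$, draw $x$ with the corresponding signs and multiply the label by $G(x)$. A hypothesis of error $0.01$, evaluated on an $x$ drawn in the same way, predicts $\Phi$ as required. ∎

The networks in this reduction have $\kappa=O(d^\gamma)$. We do not know whether networks of arbitrary depth can be learned in polynomial time for a constant $\kappa>1$.

## Appendix A. Proofs of Lemmas 4.2 and 4.6

*Proof of Lemma 4.2.* Let $u\in A\setminus B$, $c\in A\cap B$ and $b\in B\setminus A$. The pairs $uc$, $ub$ and $cb$ have the same colour, and this colour does not depend on the three choices.

We next show that a marked triple with at least two elements in $A\cup B$ lies in one part. If it has two elements in $A$, it lies in $A$. If it then meets both parts of $A$, it has exactly one element in $B$. Replacing that element by $b$ gives a marked triple with exactly two elements in $A$, which is impossible. The same holds with $A,B$ exchanged. The only remaining case is a triple $ubw$ with $w\notin A\cup B$, and replacing $u$ by $c$ rules it out.

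Thus any union $Z$ of parts satisfies the first module condition. For the second, consider a pair or triple with exactly one element in $Z$. If its other elements lie outside $A\cup B$, move that element within $A$ and $B$ by way of $c$. Otherwise it has the common colour, or is unmarked, both before and after the replacement. ∎

*Proof of Lemma 4.6.* Put $h=|A|/2$, and consider any run of size at most $2h$. If none of its nodes exceeds size $h$, split it into a maximal prefix of size at most $h$, the next node, and the rest. Otherwise let $M$ be its large node, and $M_0\subseteq M$ the lowest node of size above $h$. Take the two runs beside $M$, at most three good segments for $M\setminus M_0$, and at most three runs of children of $M_0$. This gives at most eight sets.

For a segment $M\setminus M_0$, let $P$ be the lowest node above $M_0$ with $|P\setminus M_0|>h$, and $B$ its child containing $M_0$. The segments $M\setminus P$ and $B\setminus M_0$ have size at most $h$ and give three sets each. The set $P\setminus B$ consists of at most two runs, which give eight sets each. ∎

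## Appendix B. Proof of Lemma 4.4

Let $w_u$ be the weights and $g_I=\mathbb E[(\prod_{u\in I}D_u)g]$. Put $\omega_u=\hat g(u)\,|1-\lambda p_ug_u|$. For $c,v$ on opposite sides, (4) gives
$$
\begin{aligned}
p_c(1-p_c)\,\mathbb E[(1-z_v)D_cg]&\approx\hat g(c)(1-p_v)(1-\lambda p_vg_v),\\
p_c(1-p_c)\,\mathbb E[z_vD_cg]&\approx\hat g(c)\big(p_v+\lambda\hat g(v)\big).
\end{aligned}\tag{5}
$$

Steps 1–5 show that on one side all the $\omega_u$ are negligible. Suppose instead that $\omega_u,\omega_v$ are noticeable for some $u\in X$ and $v\in Y$, say with $w_u\le w_v$. By (5), any bit of noticeable influence opposite to $v$ is pivotal with noticeable probability for both values of $z_v$. The same holds with $u$ in place of $v$.

**Step 1: normalization.** Let $\eta>0$ be a negligible bound on the errors in (4). Fix every bit of variance below $\eta^{1/4}$ to its likelier value. This changes each $g_I$ negligibly. Dividing (4) by the variances gives, for all remaining bits,
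$$g_{I\cup J}\approx\lambda g_Ig_J.$$

The gate outputs one exactly when the total weight of its zero bits is at most some constant. This constant is at least $w_v>0$, because $g$ can be one when $z_v=0$. Rescale it to $1$, and replace all weights above $2$ by $2$. The function is unchanged, and $S,T$ are now moderate.

Let $F=\mathbb E[g\mid z_Y]$ and $\rho=1+\lambda(F-\mathbb Eg)$. Both are nondecreasing functions of $T$. Let $c\in X$, and let $P$ and $Q$ be polynomials with moderate coefficients in $z_{X\setminus c}$ and $z_Y$. Expanding in centered monomials gives
$$\mathbb E[PQ\,D_cg]\approx\mathbb E[P\,D_cg]\;\mathbb E[\rho Q]\qquad(\deg P+\deg Q\le2).\tag{6}$$
The error for each monomial carries the variances of its bits as a factor. So (6) also holds for $Q=Q_1z_j/p_j$ with $j\in Y$ and $\deg P+\deg Q_1\le1$, however small $p_j$ is.

**Step 2: a consequence of a light bit.** Call a bit *light* if it has noticeable influence and negligible weight. Suppose $c\in X$ is light. Put $t^*=\mathbb E[T\mid D_cg=1]$, $s^*=\theta-t^*$ and $V=T-t^*$.

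By (6), $\mathbb E[\rho V]\approx0$, and hence $\mathbb E[(S-s^*)V D_cg]\approx0$. When $c$ is pivotal, $S-s^*\approx-V$. It follows that $\mathbb E[V^2D_cg]\approx0$. Using (6) again, $\mathbb E[\rho V^2]\approx0$, and $\mathbb E[V^2D_{c'}g]\approx0$ for every $c'\in X$. The Efron–Stein inequality, conditionally on $z_Y$, now gives $\mathbb E[F(1-F)V^2]\approx0$.

For some assignment $z_Y$ with negligible $V$, the bit $c$ is pivotal with noticeable probability. There both $F$ and $1-F$ are noticeable. By monotonicity, $\mathbb E[FV_-^2]\approx0$ and $\mathbb E[(1-F)V_+^2]\approx0$. The same holds for first powers, by Cauchy–Schwarz. With $\rho_0=1-\lambda\mathbb Eg$ and $\rho_1=\rho_0+\lambda\ge1$, we obtain
$$\rho_1\mathbb EV_+\approx\rho_0\mathbb EV_-,\qquad\rho_1\mathbb EV_+^2\approx-\rho_0\mathbb EV_-^2.$$
Whichever sign $\rho_0$ has, these imply
$$\mathbb EV_+\approx0,\qquad\rho_0\,\mathbb EV_-\approx0.\tag{7}$$
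The symmetric statements hold for a light bit in $Y$.

**Step 3: there is no light bit.** If $c\in X$ is light, then with noticeable probability $z_v=0$ and $V\approx0$. Flipping $z_v$ and using (7) shows that $v$ is light. Symmetrically, a light bit in $Y$ makes $u$ light. So it suffices to rule out that both $u$ and $v$ are light. Assume they are, and take $c=u$ in Step 2.

With noticeable probability, $z_u=z_v=0$ and $u$ is pivotal. On this event $g=0$, and $v$ is pivotal too. Thus Step 2 applied to $v$ concentrates $S$ at the same point $s^*$, up to negligible error, and gives $\mathbb E(S-s^*)_+\approx0$. By Markov's inequality, $FV_-$ is uniformly negligible.

On the same event the zero bits weigh more than $1$. So some bit $j$ with $w_j>1/N$ is zero on a noticeable part of it. Since both $u$ and $v$ are pivotal there, we may assume $j\in Y$. Let $\mathbb E'$ denote expectation given $z_j=1$. The extended form of (6) gives $\mathbb E'[(S-s^*)D_ug]\approx0$. Hence $\mathbb E'[VD_ug]\approx0$, and another application gives $\mathbb E'[\rho V]\approx0$.

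The negative part is negligible, because
$$|\mathbb E'[\rho V_-]|\le|\rho_0|\,\mathbb EV_-+\lambda\mathbb E'[FV_-]\approx0.$$
Since $\mathbb E\rho=1$ and $\mathbb EV_+\approx0$, monotonicity gives $\rho\ge1/2$ once $V$ exceeds a negligible value. Given $z_j=1$, we have $V\ge w_j/2$ with noticeable probability. So $\mathbb E'[\rho V]$ is noticeable, a contradiction.

**Step 4: five interlacing values.** Put $R=\theta-S$, so that $g=\mathbf 1[R\le T]$. We show that, after possibly exchanging $X$ and $Y$, independent copies of $T$ and $R$ satisfy
$$t_1<r_1\le t_2<r_2\le t_3\tag{8}$$
with noticeable probability, and with noticeable gaps $r_2-r_1$, $t_2-t_1$ and $t_3-t_2$.

Suppose independent variables satisfy $r-w_u\le t<r$ with probability $q$. By Jensen's inequality, three copies of each satisfy this in all nine pairs with probability at least $q^9$. With probability at least $q^9/9$, the third copy of each also lies between the first two. Fixing the first two copies gives intervals, each of mass at least $q^9/9$, on whose product the inequality holds. At the cost of half their mass, we may take their lengths to be at most $w_u/2$.

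Apply this to $R$ given $z_u=0$, and to $T$ given either value of $z_v$. Then flip $z_u$ and $z_v$. We obtain intervals $A_i$ for $R$ and $B_i$ for $T$, all of noticeable mass, with
$$A_1\le B_1<A_2\le B_2,\qquad B_3<A_3\le B_4<A_4.$$
Within each chain, intervals with the same letter are at least $w_u/2$ apart. This is noticeable by Step 3.

Independent $r\in A_1$ and $t\in B_3$ satisfy either $t<r$ or $r\le t$ with probability at least one half. The first case extends the first chain to five terms. The second case extends the second chain, and exchanging $X$ and $Y$ turns it into (8). So (8) holds with noticeable probability, with $r_2-r_1$ and one gap between the $t_i$ noticeable.

Say the remaining gap is $t_2-t_1$, and that it is negligible on a noticeable part of the event. Consider the total weight of the bits on which the two underlying assignments differ. If it were negligible with noticeable probability, then resampling bits of negligible weight would change $g$ noticeably, since $r_1$ separates $t_1$ from $t_2$. That would give a light bit.

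So this weight is noticeable, and about half of it lies on bits that are one in the first assignment and zero in the second. Some fixed bit $j$ of noticeable weight has this property with noticeable probability. In particular $1-p_j$ is noticeable. Setting $z_j=0$ in the first assignment preserves (8) and makes the gap noticeable. If the remaining gap is $t_3-t_2$, set a bit of the third assignment to one instead.

**Step 5: a positive determinant.** Let $\Lambda(t)=\mathbb E[(R-\mathbb ER)\mathbf 1[R\le t]]$. For $Q=T$ and $Q=T^2$, (4) gives
$$\operatorname{Cov}(\Lambda(T),Q)\approx\lambda\,\mathbb E\Lambda(T)\operatorname{Cov}(F,Q).$$
So the matrix $H=\mathbb E[(1,F,\Lambda(T))^\top(1,T,T^2)]$ has negligible determinant. On the other hand, the Cauchy–Binet formula in integral form [4] gives
$$\det H=\mathbb E\big[(r_2-r_1)(t_2-t_1)(t_3-t_1)(t_3-t_2)\,\mathbf 1[(8)\text{ holds}]\big].$$
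By Step 4 this is noticeable, a contradiction.

**Step 6: the product form.** Return to the original gate. We may assume $\omega_v\le\omega\approx0$ for all $v\in Y$, with $\omega>0$. Let $Y_1$ be the set of $v$ with $|1-\lambda p_vg_v|\le\sqrt\omega$, and put $e=\prod_{v\in Y_1}z_v$. By (5) and the conditional Efron–Stein inequality,
$$\mathbb E[F(1-F)(1-e)]\approx0.$$

The other bits of $Y$ have influence at most $\sqrt\omega$. Fix them, changing $g$ negligibly. Then $F$ is at most its value $q$ at $e=1$. Since $X$ has noticeable influence, $\mathbb E[F(1-F)]$ is noticeable, and hence so is $q(1-q)$. It follows that $\mathbb E[F(1-e)]\approx0$, so $g\approx e\cdot\mathbf 1[S\ge s]$ for some $s$.

Finally, fix a typical $z_X$ with $S\ge s$ in the original gate. This shows that $e\approx\mathbf 1[T\ge t]$ for some $t$. ∎

## References

[1] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

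[2] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[3] A. Boussaïri, B. Chergui, P. Ille and M. Zaidi. 3-uniform hypergraphs: modular decomposition and realization by tournaments. *Contrib. Discrete Math.*, 2020.

[4] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[5] M. Chein, M. Habib and M. C. Maurer. Partitive hypergraphs. *Discrete Math.*, 1981.

[6] S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.

[7] A. Daniely, N. Srebro and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. *NeurIPS*, 2023.

[8] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] S. Goel and R. Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231.

[10] S. Goldman, M. Kearns and R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM J. Comput.*, 1993.

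[11] M. Golea, M. Marchand and T. Hancock. On learning μ-perceptron networks on the uniform distribution. *Neural Networks*, 1996.

[12] T. Hancock, M. Golea and M. Marchand. Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning*, 1994.

[13] A. Jaffe, N. Amsel, Y. Aizenbud, B. Nadler, J. T. Chang and Y. Kluger. Spectral neighbor joining for reconstruction of latent tree models. arXiv:2002.12547.

[14] M. Janzamin, H. Sedghi and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv preprint, 2015.

[15] M. Kearns, M. Li, L. Pitt and L. Valiant. On the learnability of Boolean formulae. *STOC*, 1987.

[16] M. Kharitonov. Cryptographic hardness of distribution-specific learning. *STOC*, 1993.

[17] A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

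[18] J. B. Lasserre and M. Putinar. Algebraic-exponential data recovery from moments. *Discrete Comput. Geom.*, 2015.

[19] E. Malach and S. Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923.

[20] R. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 1994.

[21] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Hawaii International Conference on System Sciences*, 1971.

[22] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. *FOCS*, 2010.
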